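# The Price of a Single Reward in Active Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inverse reinforcement learning (IRL) compresses an expert's behavior under many dynamics into one reward, which is then judged under the worst of them. We determine how much this compression loses. With $K$ dynamics and $d$ reward features, any collection of policies can be replaced by one linear reward at the cost of a factor $\min\{K,d+1\}$ in worst-case suboptimality, and no smaller factor is possible. The loss occurs even when the expert is exactly optimal. On a fixed family of $d+2$ deterministic dynamics, and over an exponentially long range of budgets $N$, cloning the expert in each dynamics has error $\tilde O(d/N)$, whereas the best active learner that returns a reward has error $\tilde\Theta(d^2/N)$. For an arbitrary $\varepsilon$-suboptimal expert, we give an active learner that asymptotically attains the fast rate of Villin et al. (2026) with bias $(d+1)\varepsilon$, and we show that a bias of order $d\varepsilon$ is unavoidable.

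## 1 Introduction

The case for learning a reward is that one object can prescribe behavior in many environments. In a single environment, this representation costs nothing: matching the expert's features yields a policy as good as the expert's, even if the expert makes mistakes (Abbeel and Ng, 2004; Syed and Schapire, 2007).

Villin et al. (2026) study the problem with many environments. Their learner chooses the dynamics in which the expert demonstrates, and returns a reward whose optimal policies should be good under every available dynamics. After a warm-up, $N$ demonstrations give worst-case suboptimality $\tilde O(d\,d_\star/N)$, where $d_\star$ is an effective dimension. For deterministic dynamics at inverse temperature $\eta$, this is $\tilde O(d^2/(\eta N))$. They also allow an $\varepsilon$-suboptimal expert at an additive cost $O(\varepsilon)$, provided that the expert is exactly optimal, in all dynamics, for one nearby linear reward.

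Two limits of these guarantees are left open. The rate has one more factor of $d$ than the single-environment rate of Schlaginhaufen and Kamgarpour (2026), and the mistakes of a real expert need not be explained by any one reward. Both lead to the same question:

> *How much performance is lost by requiring the policies for all dynamics to come from a single reward?*

**Contributions.**

1. We show that the loss is exactly a factor $\min\{K,d+1\}$. At reward-to-temperature ratio $\kappa$, it is of order $\min\{K,d,1+\kappa\}$ (Corollary 3.6). With $L$ rewards, the exact factor is $\min\{\lceil K/L\rceil,d+1\}$ (Proposition 3.4).
2. We separate reward learning from imitation in the well-specified setting of Villin et al. On one two-action family, the minimax error is $\tilde\Theta(d^2/(\eta N))$ for rewards, while round-robin behavioral cloning attains $\tilde O(d/(\eta N))$. The lower bound covers adaptive, randomized learners that return arbitrary state-action rewards (Theorem 3.5).
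3. We extend their fast rate to arbitrary experts, with asymptotic bias $(d+1)\varepsilon$ and without knowledge of $\varepsilon$ (Theorem 3.7). Their $O(\varepsilon)$ bias cannot be extended to such experts by any algorithm (Theorem 3.5).

## 2 Problem formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $[k]=\{1,\dots,k\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Regularized MDPs.** We use the model of Villin et al. An *instance* has finite state and action spaces $\mathcal S,\mathcal A$, a horizon $H$, an inverse temperature $\eta>0$, and a known family $\mathcal P$ of $K$ dynamics. Each $P\in\mathcal P$ consists of an initial distribution and a transition kernel. The value of a policy $\pi$ for a reward $r:\mathcal S\times\mathcal A\to\mathbb R$ is
$$V_P^\pi(r)=\mathbb E_P^\pi\sum_{h=1}^H\big(r(s_h,a_h)-\eta^{-1}\log\pi_h(a_h\mid s_h)\big).$$
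Its maximum $V_P^\star(r)$ is attained by the soft-optimal policy $\pi_P(r)$.

**Structural assumption.** The true reward is $\langle\theta^{\rm E},\phi\rangle$, with known features $\|\phi(s,a)\|\le B_\phi$ and unknown $\theta^{\rm E}\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B_\theta\}$. We identify linear rewards with their parameters and set
$$\kappa=\eta HB_\phi B_\theta .$$
Let $\phi(\tau)$ be the sum of features along a trajectory, $\phi_P(\theta)$ its mean under $\pi_P(\theta)$, and $\mathcal H_P(\theta)=\nabla^2V_P^\star(\theta)$. We assume without loss of generality that $\sum_P\mathcal H_P(\theta)\succ0$ (Appendix A). Thus $d\ge1$ is the identifiable dimension, called $d_U$ by Villin et al.

**Setting.** A *profile* $\xi=(\xi_P)_{P\in\mathcal P}$ assigns a policy to each dynamics. The expert follows a profile, and is *optimal* if $\xi_P=\pi_P(\theta^{\rm E})$ for all $P$. A learner requests $N$ trajectories, choosing the dynamics of each from past observations and its own randomness. This includes batched protocols.

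**Objective.** We evaluate profiles and rewards by
$$\operatorname{Gap}_\theta(\xi)=\max_{P\in\mathcal P}\big(V_P^\star(\theta)-V_P^{\xi_P}(\theta)\big),\qquad \operatorname{SubOpt}_\theta(r)=\operatorname{Gap}_\theta\big((\pi_P(r))_{P\in\mathcal P}\big).$$
The quantity $\operatorname{SubOpt}_{\theta^{\rm E}}(r)$ is the transfer objective of Villin et al. The *price of a single reward*, $\alpha(K,d,\kappa)$, is the infimum of the numbers $\alpha$ with the following property. In every instance whose parameters are at most $K,d,\kappa$, every profile $\xi$ admits a $c\in\Theta$ such that
$$\operatorname{SubOpt}_\theta(c)\le\alpha\operatorname{Gap}_\theta(\xi)\qquad\text{for all }\theta\in\Theta.\tag{1}$$
The same $c$ must work for all $\theta$ because the true reward is unknown.

## 3 The price of a single reward

We first convert profiles into rewards (Section 3.1). We then show that the conversion is optimal and that its cost is also statistical (Section 3.2). Finally, we use it to learn from arbitrary experts (Section 3.3). Complete proofs are in Appendices B–D.

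### 3.1 From policies to a reward

**Weighted IRL loss.** Given target features $y_P\in\mathbb R^d$ and a probability vector $w$ on $\mathcal P$, consider the min-max IRL loss
$$L_w(c)=\sum_P w_P\big(V_P^\star(c)-\langle c,y_P\rangle\big).$$
When no reward matches all targets, its minimizer leaves *residuals* $\phi_P(c)-y_P$. The weights can be chosen so that these residuals are balanced in every direction.

**Lemma 3.1.** *For any $(y_P)_{P\in\mathcal P}$, there are weights $w$ and a minimizer $c$ of $L_w$ over $\Theta$ such that, for every $\theta\in\Theta$, the numbers $X_P=\langle\phi_P(c)-y_P,\theta-c\rangle$ satisfy*
$$-\min_PX_P\le\min\{K-1,d\}\,\max_PX_P .$$

*Proof sketch.* Uniform weights give $K-1$. For $d$, we take a fixed point at which $w$ is a D-optimal design for the residuals left by $c$. The design bounds each $X_P^2$ by $d$ times the weighted second moment, and optimality of $c$ controls that moment. ∎

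**Theorem 3.2.** *In every instance, every profile $\xi$ admits a $c\in\Theta$ satisfying (1) with*
$$\alpha=\min\{K,\ d+1,\ 30+180\kappa\}.$$

*Proof sketch.* Let $y_P$ be the expected features of $\xi_P$. Convexity gives $X_P\le\operatorname{Gap}_\theta(\xi)$, and the suboptimality of $c$ in $P$ is at most $\operatorname{Gap}_\theta(\xi)-X_P$. Lemma 3.1 yields the first two bounds. The third follows from self-concordance along the segment from $c$ to $\theta$. ∎

Theorem 3.2 applies to the expert's own profile, and also to the output of any imitation learner. In the second case it turns that learner into a reward learner with no further demonstrations.

**Remark 3.3 (the weights matter).** Round-robin weights can lose a factor $K-1$ even when $d=1$, where Theorem 3.2 gives $2$. Take $H=2$, $Q+1$ actions, and zero features at the start. In $P_1$, one action leads to feature $0$ and the others to feature $1$. In each other dynamics, one action leads to feature $1/(K-1)$ and the others to feature $0$. Let $\theta^{\rm E}=-1$, and let the expert always take the lone action. The residuals at $c=0$ sum to zero, so uniform weights return $c=0$. As $\eta\to\infty$, its suboptimality tends to $Q/(Q+1)$, while the expert's gap tends to $1/(K-1)$.

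### 3.2 Lower bounds

**The exact constant.** Suppose that the learner may keep $L$ linear rewards and assign one to each dynamics. Splitting $\mathcal P$ into $L$ groups and applying Theorem 3.2 gives the factor $\min\{\lceil K/L\rceil,d+1\}$. This is optimal.

**Proposition 3.4.** *Let $k=\min\{\lceil K/L\rceil,d+1\}\ge2$ and $\gamma>0$. There is an instance with $K$ deterministic dynamics, $k-1$ features and $H=2$, together with a profile $\xi$ and $\theta^1,\dots,\theta^k\in\Theta$, such that:*

1. *$\operatorname{Gap}_{\theta^j}(\xi)\le1/k+\gamma$ for every $j$.*
2. *If the parameters $(c_P)_{P\in\mathcal P}$ take at most $L$ distinct values, then the profile $(\pi_P(c_P))_P$ has gap at least $1-\gamma$ under some $\theta^j$.*

*Proof sketch.* One of $k$ doors hides a unit penalty, and the expert picks a door uniformly. The dynamics differ in how many actions lead to each door. Among any $k$ dynamics that share a reward, one sends almost all its probability to a single door. ∎

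The returns in this instance have range one. Thus the expert is nearly optimal everywhere, while the learner is nearly as bad as possible somewhere.

Proposition 3.4 uses many actions and concerns linear rewards. The next family gives the same order with two actions, against all rewards and randomized learners.

**The door family.** Fix $d\ge24$ and $\eta\ge2$. The states are a start state, an absorbing sink $o$, and doors $x_1,\dots,x_d$. Door $x_i$ has feature $e_i$, and the other states have feature $0$. Set $\mathcal A=\{0,1\}$, $H=2d+1$ and $B_\phi=B_\theta=1$.

Only the first action affects transitions. Action $0$ always leads to $o$. The $d+2$ dynamics differ in what follows action $1$:

- In $P_i$, for $i\in[d]$, the agent moves to $x_i$ and stays there.
- In $P_{\rm tour}$, it visits $x_1,\dots,x_d$ once each and then moves to $o$.
- In $P_{\rm null}$, it moves to $o$.

**Theorem 3.5.** *Consider the door family, and learners that return any reward $\hat r:\mathcal S\times\mathcal A\to\mathbb R$.*

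1. *(Suboptimal expert.) Let $\varepsilon=1/(\eta d^2)$. There is a profile $\xi$ such that, for every learner, even one that is given $\xi$, some $\theta^{\rm E}\in\Theta$ satisfies*
$$\operatorname{Gap}_{\theta^{\rm E}}(\xi)\le\varepsilon\qquad\text{and}\qquad\mathbb E\operatorname{SubOpt}_{\theta^{\rm E}}(\hat r)\gtrsim d\,\varepsilon .$$
2. *(Optimal expert.) For every $d^3\le N\le e^{\eta\sqrt d}$,*
$$\frac{d^2}{\eta N\log d}\ \lesssim\ \inf_{\rm learners}\ \sup_{\theta^{\rm E}\in\Theta}\mathbb E\operatorname{SubOpt}_{\theta^{\rm E}}(\hat r)\ \lesssim\ \frac{d^2\log d}{\eta N}.$$
*With the same budget, round-robin cloning of the first action returns a profile $\hat\xi$ with*
$$\sup_{\theta^{\rm E}\in\Theta}\mathbb E\operatorname{Gap}_{\theta^{\rm E}}(\hat\xi)\lesssim\frac{d\log d}{\eta N}.$$

*Proof sketch.* The expert enters every door rarely, and one unknown door is much worse than the others. A policy learner can avoid all doors that it has never seen entered. A reward cannot, because performing well in $P_{\rm tour}$ and $P_{\rm null}$ fixes its average log-odds of entering a door. It therefore enters the bad door at about the typical rate. ∎

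On this family $d_\star=d/\eta$, so the rate $d\,d_\star/N$ of Villin et al. is the minimax rate for rewards up to logarithms, and no selection rule improves it. The hard parameters move with $N$. The lower bound therefore concerns guarantees that are uniform over $\Theta$, and not the limit $N\to\infty$ at a fixed $\theta^{\rm E}$. By Theorem 3.2, the separation from policy learning is the largest possible, up to a factor $\log^2d$.

**Corollary 3.6.** *For all $K,d\ge1$ and $\kappa>0$,*
$$\min\{K,d,1+\kappa\}\lesssim\alpha(K,d,\kappa)\lesssim\min\{K,d,1+\kappa\},\qquad\lim_{\kappa\to\infty}\alpha(K,d,\kappa)=\min\{K,d+1\}.$$

### 3.3 Transfer guarantees for arbitrary experts

The factor $d+1$ is compatible with a fast rate that does not depend on $K$. Let $\Pi_P$ be the orthogonal projector onto the image of $\mathcal H_P$, and let $\Sigma_P$ be the covariance of $\Pi_P\phi(\tau)$ under $\pi_P(\theta^{\rm E})$. The effective dimension $d_\star$ of Villin et al. is the least number such that $\Sigma_P\preceq(d_\star/d)\,\mathcal H_P(\theta^{\rm E})$ for all $P$. They show that $d_\star\ge d/\eta$, with equality for deterministic dynamics.

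**Algorithm 1.**

1. *Warm-up.* Query each $P$ exactly $\lfloor N/(2K)\rfloor$ times, and let $y_P$ be the empirical mean of $\phi(\tau)$. Obtain $c$ from Lemma 3.1.
2. *Design.* Choose the probability vector $v$ that maximizes the determinant of $M=\sum_Pv_P\mathcal H_P(c)$.
3. *Active phase.* For $t=1,\dots,n=\lceil N/2\rceil$, draw $P_t\sim v$ and observe $\tau_t$. Set
$$u=M^{-1}\frac1n\sum_{t=1}^n\Pi_{P_t}\big(\phi(\tau_t)-\phi_{P_t}(c)\big).$$
4. *Output.* Return $\hat\theta=c+u$ if $\|u\|\le N^{-1/3}$, and $\hat\theta=c$ otherwise.

**Theorem 3.7.** *Fix an instance and $\gamma>0$. There is an $N_0$ such that, for all $N\ge N_0$, all $\theta^{\rm E}\in\Theta$ and all expert profiles $\xi$, with $\varepsilon=\operatorname{Gap}_{\theta^{\rm E}}(\xi)$,*
$$\mathbb E\operatorname{SubOpt}_{\theta^{\rm E}}(\hat\theta)\le(1+\gamma)\Big((d+1)\,\varepsilon+\frac{d\,d_\star}{N}\Big).$$

*Proof sketch.* If $\varepsilon$ is large, $c$ already has error about $(d+1)\varepsilon$, and an accepted step is too short to matter. If $\varepsilon$ is small, $c$ is close to $\theta^{\rm E}$ and $u$ is a Newton step. The design then bounds its bias by about $d\varepsilon$ and its variance term by about $d\,d_\star/N$. ∎

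The threshold $N_0$ plays the role of the warm-up length. It depends on the instance but not on the expert, and the algorithm does not need $\varepsilon$.

## 4 Related work

**Suboptimal experts.** Closest to our work is Appendix G of Villin et al. (2026), described in the introduction. Theorem 3.5 shows that its assumption of one nearby reward cannot be dropped. Schlaginhaufen and Kamgarpour (2024, Appendix J) assume that each of $K$ experts is within $\varepsilon$ of the optimal policy in value under every reward in the class, and incur an additional error $2K\varepsilon$ in their fit. Schlaginhaufen and Kamgarpour (2026) prove fast rates under misspecification, and a local lower bound, for one dynamics. Poiani et al. (2024) and Kim et al. (2026) study the set of rewards compatible with suboptimal demonstrators.

**Choosing one reward.** For Bayesian average performance, the posterior mean reward is optimal in every environment (Ramachandran and Amir, 2007), so no price arises. Lazzati and Metelli (2025a,b) propose minimax decisions, Chebyshev centers and centroids of feasible reward sets. Analogues of our upper bound exist in robust optimization, where averaging $k$ scenarios loses a factor $k$ (Aissi et al., 2009) and the symmetry of an uncertainty set governs approximation factors (Bertsimas et al., 2011). Indeed, when $\varepsilon$ is known, the centroid of $\{\theta\in\Theta:\operatorname{Gap}_\theta(\xi)\le\varepsilon\}$ also achieves $(d+1)\varepsilon$, by Minkowski's bound on asymmetry. We are not aware of earlier lower bounds on the price, or of an earlier separation like Theorem 3.5.

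**Improper learning and misspecification.** Leaving the model class is known to help in logistic regression (Hazan et al., 2014; Foster et al., 2018) and density estimation (Bousquet et al., 2019). Dimension-dependent amplification of misspecification is known in linear bandits and reinforcement learning (Du et al., 2020; Lattimore et al., 2020). There it comes from a limited number of queries, whereas ours persists when the expert's profile is known exactly.

**Techniques.** Lemma 3.1 combines the design argument of Kiefer and Wolfowitz (1960) with the variance inequality of Bhatia and Davis (2000), as in standard proofs of John's ellipsoid theorem. Our use of self-concordance follows Bach (2010). Rare outcomes also drive the logistic bandit lower bounds of Dong et al. (2019) and Jun et al. (2021). Algorithm 1 is a one-step estimator within the two-phase scheme of Chaudhuri et al. (2015) and Villin et al.

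## 5 Conclusion

Summarizing behavior under $K$ dynamics by one linear reward costs exactly a factor $\min\{K,d+1\}$ in the worst case. This factor multiplies the mistakes of a suboptimal expert. Up to logarithms, it can also multiply the statistical error of learning from an optimal one.

**Limitations and future work.** Lemma 3.1 uses a fixed-point theorem, and we give no efficient algorithm for its weights. The threshold in Theorem 3.7 is not explicit. For the expected error of randomized learners, we determine the price only up to a constant. Finally, our comparison is within $\mathcal P$, since cloned policies say nothing about unseen dynamics.

## Appendix A: Preliminaries

We use three known facts (Schlaginhaufen and Kamgarpour, 2026; Villin et al., 2026, Appendix B).

**(F1)** The function $V_P^\star$ is smooth and convex, with gradient $\phi_P$. For $v\in\mathbb R^d$, let $A_h$ be the unregularized advantage of the reward $\langle v,\phi\rangle$ at $(s_h,a_h)$ under $\pi_P(\theta)$, and let $A=\sum_hA_h$. With expectations under $\pi_P(\theta)$,
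$$D^2V_P^\star(\theta)[v,v]=\eta\,\mathbb EA^2,\qquad D^3V_P^\star(\theta)[v,v,v]=\eta^2\,\mathbb EA^3.$$

**(F2)** The image $U_P$ of $\mathcal H_P(\theta)$ does not depend on $\theta$, and $\mathcal H_P(\theta)\preceq\eta H^2B_\phi^2I$.

**(F3)** The quantity $\eta\,(V_P^\star(\theta)-V_P^\pi(\theta))$ equals $\mathrm{KL}(\mathbb P_P^\pi\,\|\,\mathbb P_P^{\pi_P(\theta)})$, where $\mathbb P_P^\pi$ is the trajectory law of $\pi$.

**Gaps.** Fix a profile $\xi$, let $\phi_P^\xi$ be the expected features of $\xi_P$, and set $g_P(\theta)=V_P^\star(\theta)-V_P^{\xi_P}(\theta)$. The value of a fixed policy is affine in $\theta$. Hence $g_P$ is convex and nonnegative on all of $\mathbb R^d$, with $\nabla g_P=\phi_P-\phi_P^\xi$ and Hessian $\mathcal H_P$.

The value of $\pi_P(c)$ is the tangent of $V_P^\star$ at $c$. Therefore $\operatorname{SubOpt}_\theta(c)=\max_PD_P(\theta,c)$, where
$$D_P(\theta,c)=g_P(\theta)-g_P(c)-\langle\nabla g_P(c),\theta-c\rangle\ \ge0.\tag{2}$$

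**Reduction to the identifiable subspace.** Along a direction orthogonal to $U_P$, the function $g_P$ is affine and nonnegative, hence constant. Thus $\nabla g_P\in U_P$. All gaps therefore depend on $\theta$ only through its projection onto $U=\sum_PU_P$, and this projection maps $\Theta$ into itself. Projecting the features onto $U$ gives $\sum_P\mathcal H_P\succ0$.

## Appendix B: Proofs of Section 3.1

### Proof of Lemma 3.1

For any $w$, first-order optimality of a minimizer $c$ of $L_w$ gives
$$\sum_Pw_PX_P\ge0\qquad\text{for every }\theta\in\Theta.\tag{3}$$
Write $a=\max_PX_P\ge0$ and $m=-\min_PX_P$. For uniform $w$, (3) gives $m\le(K-1)a$. It remains to find weights for which $m\le da$.

*Step 1 (fixed point).* Let $q_P(c)=\phi_P(c)-y_P$ and fix $\lambda>0$. One player chooses $c\in\Theta$ to minimize $L_w(c)$. The other chooses $w$ to maximize $\log\det M$, where
$$M=\lambda I+\sum_Pw_P\,q_P(c)q_P(c)^\top.$$
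The strategy sets are compact and convex. The payoffs $-L_w$ and $\log\det M$ are continuous, and each is concave in its player's own variable. Every such game has a pure Nash equilibrium (Rosen, 1965, Theorem 1).

*Step 2 (design inequality).* At the equilibrium, first-order optimality of $w$ gives, for every $P$,
$$q_P^\top M^{-1}q_P\le\sum_{P'}w_{P'}\,q_{P'}^\top M^{-1}q_{P'}=\operatorname{tr}(I-\lambda M^{-1})\le d.$$
By Cauchy–Schwarz, $X_P^2\le d\,\|\theta-c\|_M^2$. Let $\lambda\to0$ along a sequence on which $(c,w)$ converges. In the limit, $c$ still minimizes $L_w$, and
$$\max_PX_P^2\le d\sum_Pw_PX_P^2\qquad\text{for every }\theta\in\Theta.\tag{4}$$

*Step 3 (balance).* If $m\le a$, we are done. Otherwise, averaging $(X_P+m)(a-X_P)\ge0$ and using (3),
$$\sum_Pw_PX_P^2\le am-(m-a)\sum_Pw_PX_P\le am.$$
With (4), this gives $m^2\le dam$, and so $m\le da$. ∎

### Proof of Theorem 3.2

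Write $\varepsilon=\operatorname{Gap}_\theta(\xi)$. Both choices of $c$ below are independent of $\theta$.

*Step 1 (the factor $\min\{K,d+1\}$).* Apply Lemma 3.1 with $y_P=\phi_P^\xi$, so that $X_P=\langle\nabla g_P(c),\theta-c\rangle$. Since $g_P(c)\ge0$ and $g_P(\theta)\le\varepsilon$, (2) gives
$$X_P\le\varepsilon\qquad\text{and}\qquad D_P(\theta,c)\le\varepsilon-X_P.\tag{5}$$
Hence $D_P(\theta,c)\le(1+\min\{K-1,d\})\,\varepsilon$.

*Step 2 (self-concordance along a line).* For the last bound, let $c$ minimize $\max_Pg_P$ over $\Theta$. Fix $P$, and set $v=\theta-c$ and $\psi(t)=g_P(c+tv)$. We claim that $|\psi'''|\le24\kappa\,\psi''$.

The return $\langle v,\phi(\tau)\rangle$ is bounded in absolute value by $\Lambda=2HB_\phi B_\theta$. Reveal $s_1,a_1,s_2,\dots$ one at a time. The $A_h$ of (F1) are the increments of the return's Doob martingale at the actions. Hence $|A_h|\le2\Lambda$, and the conditional expectation of $\sum_{l>h}A_l^2$ given the history through $a_h$ is at most $\Lambda^2$.

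Let $W=\sum_hA_h^2$, so that $\mathbb EW=\mathbb EA^2$. Then
$$\mathbb EW^2=\sum_h\mathbb EA_h^4+2\sum_h\mathbb E\Big[A_h^2\sum_{l>h}A_l^2\Big]\le6\Lambda^2\,\mathbb EA^2.$$
With $A_{<h}=\sum_{l<h}A_l$, the martingale property gives
$$\mathbb EA^3=\sum_h\mathbb E\big[A_h^3+3A_{<h}A_h^2\big]=3\,\mathbb E[AW]-2\sum_h\mathbb EA_h^3.$$
By Cauchy–Schwarz, $|\mathbb EA^3|\le(3\sqrt6+4)\Lambda\,\mathbb EA^2\le12\Lambda\,\mathbb EA^2$. The claim follows from (F1).

*Step 3 (the factor $30+180\kappa$).* The choice of $c$ gives $\psi(0),\psi(1)\le\varepsilon$, and $\psi(1/2)\ge0$. Therefore
$$I:=\int_0^1\min\{t,1-t\}\,\psi''(t)\,dt=\psi(0)+\psi(1)-2\psi(1/2)\le2\varepsilon.$$
Let $s=1/(4+24\kappa)\le1/4$. By Step 2, $\psi''(t)\le e\,\psi''(t+s)$, so $\int_0^s\psi''\le e\int_s^{2s}\psi''\le eI/s$. On $[s,1]$ we have $1-t\le\min\{t,1-t\}/s$. Hence
$$D_P(\theta,c)=\int_0^1(1-t)\,\psi''(t)\,dt\le\frac{(e+1)I}{s}\le(30+180\kappa)\,\varepsilon.\qquad∎$$

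## Appendix C: Proofs of Section 3.2

### Proof of Proposition 3.4

*Step 1 (instance).* The start state has feature $0$ and leads to one of $k$ doors. Their features are unit vectors $v_1,\dots,v_k\in\mathbb R^{k-1}$ with $\langle v_i,v_j\rangle=-1/(k-1)$ for $i\ne j$. Take $B_\phi=B_\theta=1$ and $\theta^j=-\frac{k-1}{k}v_j$. Under $\theta^j$, door $i$ has reward $1/k-\mathbb 1\{i=j\}$.

Fix an integer $Q>k^2$. In dynamics $l\in[K]$, the fraction of actions leading to door $i$ is proportional to $Q^{li}$. One finite action set, independent of $\eta$, realizes all these fractions.

The entropy term of any value lies in $[0,\zeta]$, where $\zeta=2\eta^{-1}\log|\mathcal A|$. So under $\theta^j$, the suboptimality of a policy is within $\zeta$ of its probability of entering door $j$. Let $\xi$ enter a uniformly random door in every dynamics. Then $\operatorname{Gap}_{\theta^j}(\xi)\le1/k+\zeta$.

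*Step 2 (one reward concentrates somewhere).* By pigeonhole, some $k$ dynamics share a parameter $c$. In these dynamics, the door probabilities are $p_l(i)\propto Q^{li}e^{\eta\langle c,v_i\rangle}$. For $l<l'$ and $i>i'$,
$$p_l(i)\,p_{l'}(i')=Q^{-(l'-l)(i-i')}\,p_l(i')\,p_{l'}(i)\le1/Q.$$
Let $S_l=\{i:p_l(i)>Q^{-1/2}\}$, which is nonempty because $Q>k^2$. The display shows that $\max S_l\le\min S_{l'}$ for $l<l'$. Hence the $k$ integers $\max S_l-\min S_l$ sum to at most $k-1$, and some $S_l$ is a singleton $\{j\}$.

For this $l$ we have $p_l(j)\ge1-kQ^{-1/2}$, so the gap under $\theta^j$ is at least $1-kQ^{-1/2}-\zeta$. Choose $Q$ large, and then $\eta$ large. ∎

### Rewards on the door family

Let $z_P(r)$ be the log-odds of action $1$ at the start under $\pi_P(r)$, and let $\rho(x)=\log\sum_ae^{\eta r(x,a)}$. After the first step, $\eta$ times the optimal value is the sum of $\rho$ along the remaining path. Thus
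$$z_i=z_{\rm null}+2d\,\big(\rho(x_i)-\rho(o)\big),\qquad z_{\rm tour}=z_{\rm null}+\sum_{i=1}^d\big(\rho(x_i)-\rho(o)\big).$$
Every reward, linear or not, therefore satisfies
$$\frac1d\sum_{i=1}^dz_i(r)=2z_{\rm tour}(r)-z_{\rm null}(r).\tag{6}$$

For $2\log d\le b\le\eta\sqrt d$ and $j\in[d]$, define
$$\theta^j=-\frac{b\mathbf 1+d\,e_j}{2d\eta}.$$
Its norm is at most $b/(2\eta\sqrt d)+1/(2\eta)\le1$, so $\theta^j\in\Theta$. Its log-odds are
$$z_i(\theta^j)=-b-d\,\mathbb 1\{i=j\},\qquad z_{\rm tour}(\theta^j)=-\frac{b+1}2,\qquad z_{\rm null}(\theta^j)=0.\tag{7}$$

**Lemma C.1.** *For every reward $r$ and every $J\subseteq[d]$ with $|J|\le d/\log d$,*
$$\frac1d\sum_{j\notin J}\operatorname{SubOpt}_{\theta^j}(r)\gtrsim\frac{d\,e^{-b}}\eta.$$

*Proof.* Let $\sigma$ be the logistic function and $\mathrm{kl}$ the Bernoulli divergence. By (F3), applied to the first action, $\eta\operatorname{SubOpt}_{\theta^j}(r)\ge\ell(z_P(r),z_P(\theta^j))$ for every $P$. Here
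$$\ell(\hat z,z)=\mathrm{kl}\big(\sigma(\hat z),\sigma(z)\big)=\int_z^{\hat z}(t-z)\,\sigma'(t)\,dt,\qquad\sigma'(t)\ge\tfrac14e^{-|t|}.$$
Write $y_i=z_i(r)+b$. Note that $|J|\le d/3$.

*Case 1: $z_{\rm tour}(r)$ or $z_{\rm null}(r)$ differs from its value in (7) by at least $1$.* That dynamics gives, for every $j$,
$$\ell\ge\tfrac18e^{-(b+1)/2-1}\gtrsim d\,e^{-b},$$
because $e^{b/2}\ge d$.

*Case 2: some $y_i\ge\log d$.* For every $j\ne i$, the dynamics $P_i$ gives
$$\ell\ge\tfrac14e^{-b}\int_0^{\log d}te^t\,dt\ge\tfrac14d\,e^{-b}.$$

*Case 3: neither holds.* By (6), $\sum_iy_i\ge-4d$. Hence $\sum_{j\notin J}y_j\ge-4d-|J|\log d\ge-5d$, and the mean of $y_j$ over $j\notin J$ is at least $-10$.

Under $\theta^j$, the dynamics $P_j$ gives
$$\ell=\int_{-d}^{y_j}(t+d)\,\sigma'(t-b)\,dt\ \ge\ \frac{d\,e^{-b}}{8e}\big(e^{y_j}-e^{1-d/2}\big).$$
Indeed, if $y_j<1-d/2$ the right side is negative. Otherwise, restrict the integral to $[y_j-1,y_j]$, where $t+d\ge d/2$ and $t<b$.

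By Jensen's inequality, the mean of $e^{y_j}$ over $j\notin J$ is at least $e^{-10}$. Since $e^{1-d/2}\le e^{-11}$, the claim follows. ∎

### Proof of Theorem 3.5

*Step 1 (suboptimal expert).* Take $b=2\log d$, which is at most $\eta\sqrt d$. In each $P_i$, let $\xi$ take action $0$ and then act uniformly. In the other two dynamics, let it follow the soft-optimal policy for $\theta^j$, which does not depend on $j$.

By (F3), $\operatorname{Gap}_{\theta^j}(\xi)=\eta^{-1}\log(1+e^{-b})\le\varepsilon$ for every $j$. The law of $\hat r$ is the same for all $j$. Lemma C.1 with $J=\emptyset$ therefore gives a $j$ with $\mathbb E\operatorname{SubOpt}_{\theta^j}(\hat r)\gtrsim d\varepsilon$.

*Step 2 (lower bound for an optimal expert).* Choose $b$ with $e^{-b}=d/(2N\log d)$. The range of $N$ ensures $2\log d\le b\le\eta\sqrt d$.

Let $\mathbb P_j$ be the law of the interaction under $\theta^j$, including the learner's randomness. Let $\mathbb P_0$ be its law under a reference expert that has log-odds $-b$ in every $P_i$ and otherwise behaves as under $\theta^j$.

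Let $J$ be the set of $i$ for which action $1$ was observed at the start of $P_i$. Under $\mathbb P_0$, each query adds an element to $J$ with conditional probability at most $e^{-b}$. So $\mathbb E_0|J|\le d/(2\log d)$, and $\mathbb P_0(|J|\le d/\log d)\ge1/2$.

The experts behind $\mathbb P_j$ and $\mathbb P_0$ differ only in the first action in $P_j$, where $\theta^j$ makes action $0$ more likely. Thus $d\mathbb P_j/d\mathbb P_0\ge1$ on the event $\{j\notin J\}$. By Lemma C.1,
$$\frac1d\sum_{j=1}^d\mathbb E_j\operatorname{SubOpt}_{\theta^j}(\hat r)\ \ge\ \mathbb E_0\Big[\frac1d\sum_{j\notin J}\operatorname{SubOpt}_{\theta^j}(\hat r)\Big]\ \gtrsim\ \frac{d\,e^{-b}}\eta=\frac{d^2}{2\eta N\log d}.$$

*Step 3 (upper bounds).* Query each of the $K=d+2$ dynamics $m=\lfloor N/K\rfloor$ times. Let $p_P$ be the expert's probability of starting with action $1$, and $\hat p_P$ its empirical frequency. Let $\hat\xi_P$ start with action $1$ with probability $\hat p_P$, and then act uniformly, as every optimal expert does.

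By (F3), $\eta\operatorname{Gap}_{\theta^{\rm E}}(\hat\xi)=\max_P\mathrm{kl}(\hat p_P,p_P)$. Chernoff's bound gives $\mathbb P(\mathrm{kl}(\hat p_P,p_P)>t)\le2e^{-mt}$. A union bound and integration yield
$$\mathbb E\operatorname{Gap}_{\theta^{\rm E}}(\hat\xi)\le\frac{1+\log(2K)}{\eta m}\lesssim\frac{d\log d}{\eta N}.$$
Applying Theorem 3.2 to $\hat\xi$ gives a reward with at most $d+1$ times this error. ∎

### Proof of Corollary 3.6

The upper bounds are Theorem 3.2.

We always have $\alpha\ge1$. To see this, take one dynamics with nonzero Hessian and $\xi_P=\pi_P(0)$. By (F3), inequality (1) at $\theta=0$ forces $c$ to induce the trajectory law of $\xi_P$. Then $\operatorname{SubOpt}_\theta(c)=\operatorname{Gap}_\theta(\xi)$ for all $\theta$, and this is positive for some $\theta\in\Theta$.

The limit follows from this fact when $K=1$, and from Proposition 3.4 with $L=1$ otherwise.

For finite $\kappa$, let $d'=\min\{K-2,\ d,\ \lfloor(\kappa-2)/4\rfloor\}$. If $d'\ge24$, the door family with $d'$ doors and $\eta=2$ is admissible. Theorem 3.5(1) then gives $\alpha\gtrsim d'\gtrsim\min\{K,d,1+\kappa\}$. If $d'<24$, this minimum is bounded by an absolute constant, and $\alpha\ge1$ suffices. ∎

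## Appendix D: Proof of Theorem 3.7

Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They depend on the instance but are uniform in $\theta^{\rm E}$ and $\xi$. Write $\theta=\theta^{\rm E}$, $\Delta=\theta-c$, $g=\sum_Pv_Pg_P$ and $\delta=N^{-2/5}$. We prove the bound with $1+o(1)$ in place of $1+\gamma$. Terms of size $o(1/N)$ are harmless because $d_\star\ge d/\eta$.

*Step 1 (design and concentration).* First-order optimality of $v$ gives $\operatorname{tr}(M^{-1}\mathcal H_P(c))\le d$, hence
$$\mathcal H_P(c)\preceq d\,M\qquad\text{for every }P.\tag{8}$$
By compactness, $\sum_P\mathcal H_P$ is uniformly positive definite on $\Theta$. So $M$ and $M^{-1}$ are both $O(1)$.

Since $\nabla g_P\in U_P$, we can write $u=M^{-1}(\zeta-\nabla g(c))$. Given the warm-up, $\zeta$ is an average of $n$ independent, bounded, centered vectors. By Hoeffding's inequality, the events
$$\mathcal E_1=\Big\{\max_P\|y_P-\phi_P^\xi\|\le\delta\Big\},\qquad\mathcal E_2=\{\|\zeta\|\le\delta\}$$
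fail with probability $o(1/N)$. The output lies in a fixed compact set, so failures contribute $o(1/N)$ to the expected error. We work on $\mathcal E_1\cap\mathcal E_2$.

*Step 2 (warm-up).* The numbers $X_P$ of Lemma 3.1 differ from $\langle\nabla g_P(c),\Delta\rangle$ by at most $\delta\|\Delta\|$. So (5) holds with $\varepsilon+\delta\|\Delta\|$ in place of $\varepsilon$, and
$$\operatorname{SubOpt}_\theta(c)\le(d+1)\big(\varepsilon+\delta\|\Delta\|\big).$$
Strong convexity of $\sum_PV_P^\star$ on $\Theta$ gives $\|\Delta\|^2=O(\operatorname{SubOpt}_\theta(c))$. Hence $\|\Delta\|=O(\sqrt\varepsilon+\delta)$, and
$$\operatorname{SubOpt}_\theta(c)\le(d+1+o(1))\,\varepsilon\qquad\text{if }\varepsilon\ge N^{-3/4}.\tag{9}$$

*Step 3 (the case $\varepsilon\ge N^{-1/2}$).* An accepted step has $\|u\|\le N^{-1/3}=o(\sqrt\varepsilon)$. The gradient of $D_P(\theta,\cdot)$ at $c'$ is $\mathcal H_P(c')(c'-\theta)$. The step therefore changes the error by $O(\|u\|(\|\Delta\|+\|u\|))=o(\varepsilon)$, and (9) proves the claim.

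*Step 4 (local expansion).* Assume now that $\varepsilon<N^{-1/2}$, so that $\|\Delta\|=o(1)$. The function $g$ is nonnegative with bounded Hessian, and $g(\theta)\le\varepsilon$. Hence $\|\nabla g(\theta)\|=O(\sqrt\varepsilon)$.

Within distance $o(1)$ of $c$, the Hessian of $g$ is $M+o(1)$. Expanding $g\ge0$ at the point $\theta-M^{-1}\nabla g(\theta)$ gives
$$\|\nabla g(\theta)\|_{M^{-1}}^2\le(2+o(1))\,\varepsilon.\tag{10}$$
Also $\nabla g(\theta)=\nabla g(c)+M\Delta+O(\|\Delta\|^2)$, so
$$c+u-\theta=M^{-1}\big(\zeta-\nabla g(\theta)\big)+O(\|\Delta\|^2).$$
In particular, $\|u\|=O(\sqrt\varepsilon+\delta)$. Moreover, $\|\Delta\|^4=O(\varepsilon^2+N^{-8/5})=o(\varepsilon+1/N)$. A second-order expansion of $D_P$ and (8) now give
$$\operatorname{SubOpt}_\theta(c+u)\le\big(\tfrac d2+o(1)\big)\,\|\zeta-\nabla g(\theta)\|_{M^{-1}}^2+o(\varepsilon+1/N).\tag{11}$$

*Step 5 (the case $N^{-3/4}\le\varepsilon<N^{-1/2}$).* Here $\|\zeta\|^2\le\delta^2=o(\varepsilon)$. By (10) and (11), $c+u$ has error at most $(d+o(1))\varepsilon$. Together with (9), both possible outputs satisfy the claim.

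*Step 6 (the case $\varepsilon<N^{-3/4}$).* Here $\|u\|=O(N^{-3/8})$, so the step is accepted for large $N$. By (F3) and Pinsker's inequality, the trajectory laws of $\xi_P$ and $\pi_P(\theta)$ are within $o(1)$ in total variation. The second moment matrix of $\Pi_P(\phi(\tau)-\phi_P(c))$ under $\xi_P$ is therefore $\Sigma_P+o(1)$.

Condition on any warm-up outcome in $\mathcal E_1$. Using $\sum_Pv_P\Sigma_P\preceq(d_\star/d)(M+o(1))$,
$$\mathbb E\|\zeta\|_{M^{-1}}^2\le\frac1n\operatorname{tr}\Big(M^{-1}\sum_Pv_P\big(\Sigma_P+o(1)\big)\Big)\le(2+o(1))\frac{d_\star}N.$$
The right side of (11) can be taken nonnegative, so we may drop the indicator of $\mathcal E_2$ when taking its expectation. Since $\zeta$ is centered, the cross term vanishes. With (10), we obtain
$$\mathbb E\operatorname{SubOpt}_\theta(\hat\theta)\le(1+o(1))\Big(d\,\varepsilon+\frac{d\,d_\star}N\Big).\qquad∎$$
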